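# Higher-Order Clusters in Typical Graphs with Given Degrees and Local Clique Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Motif-based local clustering often finds sets whose triangle conductance is far below their edge conductance. In the worst case, a large clustering coefficient does not guarantee that such sets exist. Here we show that they exist in the typical case. Fix the degree of every node and, approximately, its number of triangles (or of $\ell$-cliques). Assume that these counts are large on average, in a sense made precise below, and that nodes of degree above $m^{1/4-\delta}$ have negligible volume, where $m$ is the number of edges. We prove that in almost every graph with these statistics, almost all nodes (weighted by a root of their clique count) lie in disjoint near-cliques of predictable size. Each near-clique has small motif conductance for all small cliques at once, and it is approximated by a sweep set of motif-based PageRank from any of its nodes. In contrast, if the clustering coefficients are bounded away from 1, every partition into small sets has average edge conductance bounded away from 0. The exponent $1/4$ is optimal for this structure. Under further conditions, we also treat exactly prescribed triangle counts.

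## 1 INTRODUCTION

Higher-order graph clustering scores a set of nodes by the number of small subgraphs, or *motifs*, that it cuts [4, 23]. Yin, Benson, Leskovec, and Gleich [25] made this approach local with their motif-based approximate personalized PageRank algorithm (MAPPR). In their experiments, triangle conductance is often much smaller than edge conductance, and the same set is often best for cliques of different sizes.

It is natural to attribute these findings to the large clustering coefficients of real networks. Yin et al. prove a bound of this kind, but on their data it only guarantees conductances of 0.9 or more. No worst-case theorem can give vanishing conductance. Consider the Hamming graph on $\{1,\dots,q\}^4$, in which two nodes are adjacent if they differ in one coordinate. Its clustering coefficient tends to $1/4$. All its edges lie in equally many triangles and its spectral gap exceeds $1/4$, so every set of at most half the nodes has triangle conductance at least $1/8$.

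This leaves the question of what degrees and clustering coefficients *typically* imply. The uniform distribution on graphs with these statistics is a basic null model of network science [8, 20]. It has mostly been studied by simulation, and both communities [10] and latent geometry [18] have been proposed as consequences of clustering.

**Present work: Higher-order clusters are typical.** We determine the leading-order structure of this null model. Call $s_v=\sqrt{2t_v}$ the *width* of a node that lies in $t_v$ triangles. We make two assumptions: the average width exceeds a large constant, and nodes of degree above $m^{1/4-\delta}$ have small total degree. The second assumption allows every fixed degree distribution with a finite mean, including power laws, as well as polynomially growing degrees. We place no lower bound on the clustering coefficients.

Theorem 4.1 then describes all but an exponentially small fraction of the graphs with the given degrees and approximately the given widths.

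- Almost all nodes, weighted by width, lie in disjoint near-cliques. The near-clique of $v$ has about $s_v$ nodes and contains almost all triangles of $v$.
- These sets have small motif conductance for all small cliques simultaneously. From every seed in one of them, MAPPR has a sweep set that nearly equals it (Proposition 4.2).
- Edges behave differently. In any partition into small sets, a node $v$ sends on average at least about $d_v-s_v$ edges out of its part.

For example, almost every graph with the degrees and triangle counts of the Hamming graph is mostly covered by near-cliques of about $2q$ nodes. Their triangle conductance tends to 0 and their edge conductance tends to $1/2$. The theorem also holds when $\ell$-cliques are prescribed in place of triangles.

The proof is a counting argument. An edge that closes a triangle has few possible endpoints, so each such edge reduces the number of available graphs. A node needs at least $s_v$ of these edges, and only a near-clique gets by with that few. The difficulty is that a low-degree node can instead obtain its triangles by attaching to a dense group of high-degree nodes. We show that this does not pay when degrees are below $m^{1/4-\delta}$, and that it can pay for every exponent between $1/4$ and $1/2$ (Theorem 5.3). Theorems 5.1 and 5.2 treat exactly prescribed triangle counts under additional conditions.

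In summary, under our two assumptions, the gap between motif conductance and edge conductance needs no planted communities. It is a typical consequence of degrees and local clique counts.

## 2 PRELIMINARIES

Graphs are simple and undirected, on a fixed labeled set $V$ of $n$ nodes. We write $d_v$ for degrees, $\Delta$ for the maximum degree, $M=\sum_v d_v=2m$, and $L=\ln M$. The number of edges of a graph $H$ is $e(H)$. For an edge $vw$, let $W_{vw}$ be the number of triangles containing it.

**Motif cut, volume, and conductance.** For $S\subseteq V$, let $\mathrm{cut}_{K_j}(S)$ count the $j$-cliques that meet both $S$ and its complement. Let $\mathrm{vol}_{K_j}(S)$ count the pairs of a node in $S$ and a $j$-clique containing it. We drop the subscript when $j=2$. We put
$$\phi_{K_j}(S)=\mathrm{cut}_{K_j}(S)/\mathrm{vol}_{K_j}(S).$$
This is the motif conductance of [4, 25] whenever $S$ has at most half of the total motif volume. Among disjoint sets, at most one has more.

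**Widths.** If $v$ lies in $N$ cliques of size $\ell\ge3$, its *$\ell$-width* is $s^{\ell}_v(G)=((\ell-1)!\,N)^{1/(\ell-1)}$. We write $s_v=s_v^{3}$. In terms of the local clustering coefficient $C_2(v)$,
$$s_v=\sqrt{2t_v}=\sqrt{C_2(v)\,d_v(d_v-1)} .$$
A node in a $(k+1)$-clique has $\ell$-width at least $k-\ell+2$. The subgraph induced by the neighbors of $v$ is its *link*. If $A_v$ is the adjacency matrix of the link, then $(\ell-1)!\,N\le\operatorname{tr}A_v^{\ell-1}\le(\operatorname{tr}A_v^2)^{(\ell-1)/2}$. Hence
$$s_v^{\ell}(G)\le s_v(G)\le d_v. \tag{1}$$

**Communities.** A nonempty set $S$ is an *$\varepsilon$-community* if every $v\in S$ has at least $(1-\varepsilon)|S|$ neighbors in $S$ and satisfies $s_v\le(1+\varepsilon)|S|$. The number of edges leaving $S$ is not restricted.

**The null model.** Given a graph $G_0$ and $\ell\ge3$, put $s^\circ_v=s^\ell_v(G_0)$ and $\sigma_0=\sum_v s_v^\circ$. Let $\mathcal G_\ell(G_0)$ be the set of graphs $G$ in which every node has the same degree as in $G_0$ and
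$$\sum_v|s^\ell_v(G)-s_v^\circ|\le(\ell+2)\,n .$$
Thus widths are matched up to an additive constant on average.

Nodes of degree greater than $M^{1/4-\delta}$ are *hubs*. We call $G_0$ *$\delta$-light* if its hubs have total degree at most $n^2/M$. If $\delta<1/4$ and degrees are sampled from a fixed distribution with finite mean, then the hubs have volume $o(n)$ while $n^2/M=\Theta(n)$. The condition then holds with probability tending to 1.

**The configuration model.** Give each node $v$ a set of $d_v$ numbered stubs, and match all stubs uniformly at random [5]. We write $\mathbb P$ for this distribution. All simple graphs with the given degrees are equally likely.

When pairs are exposed one at a time, the $i$th exposure hits a specified stub with probability at most $1/(M-2i+1)$. Since $M-2i+1\ge m-i+1$ and $m!/(m-k)!\ge(m/e)^k$,
$$\prod_{i\le k}\frac{M}{M-2i+1}\le 6^k\qquad(k\le m). \tag{2}$$
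Put $a_v=\ln(\sqrt M/d_v)$, with $a_v=L/2$ for isolated nodes. For a vector $\kappa$, put $I(\kappa)=\sum_v\kappa_va_v$. By (2), every graph $J$ satisfies
$$\mathbb P(J\subseteq G)\le \mathrm{wt}(J):=\prod_{vw\in J}\frac{6d_vd_w}{M}=6^{e(J)}\exp\Big(-\sum_{vw\in J}(a_v+a_w)\Big). \tag{3}$$

## 3 RELATED WORK

Gleich and Seshadhri [13] and Yin et al. [25] bound the conductance of some 1-hop neighborhood in terms of a clustering coefficient. Their bounds tend to 0 only as the coefficient tends to 1. Gupta, Roughgarden, and Seshadhri [14] show that a constant clustering coefficient yields dense clusters that hold a constant fraction of the triangles. Tsourakakis et al. [23] compare triangle and edge conductance when communities are planted. The generative models of [12, 21] also insert dense blocks by design.

The closest work is by van der Hoorn, Lippner, and Mossel [16], who ask whether local triangle constraints induce geometry. They study $d$-regular graphs with a large *total* number of triangles, and their results are sharp when $\log d=o(\log n)$. A typical such graph consists of nearly isolated near-cliques and a nearly triangle-free part. Its local clustering coefficients are therefore near 1 or 0, and its clusters already have small edge conductance. We constrain each node separately, which excludes this outcome, and we allow irregular and polynomially large degrees. Total triangle counts are also studied rigorously for Erdős–Rényi graphs [7, 11, 15, 19], and by simulation and statistical physics for fixed degrees [1, 10].

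Krioukov [18] constrains the expected degree and triangle count of every node in a model with independent edges. He argues that strong clustering then leads to geometric graphs on the line. Our ensemble differs from his, and so does the answer. If $G_0$ is a ring lattice of large constant degree $d$, then almost all graphs with its statistics are mostly covered by near-cliques of about $\sqrt3\,d/2$ nodes.

We borrow several techniques. Lemma 4.6 describes a graph through a small sample, in the spirit of [17]. Lemma 4.8 uses min-wise hashing [6], much like pivoting in correlation clustering [2]. Our switchings follow Erdős and Sachs [9]. The idea of counting edges that close triangles, and the random ordering in Section 5.2, come from [16].

## 4 COMMUNITIES IN TYPICAL GRAPHS

We first state the main result and its consequences for local clustering. We then show that graphs with unnecessarily many edges in triangles are rare, and that the remaining graphs have communities.

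### 4.1 Main result

**Theorem 4.1.** *For every $\ell\ge3$, $\delta>0$, and $\varepsilon\in(0,1)$ there are $s_*,\beta>0$ with the following property. Let $G_0$ be a $\delta$-light graph with $\sigma_0\ge s_*n$. Then all but an $M^{-\beta\sigma_0}$ fraction of the graphs $G\in\mathcal G_\ell(G_0)$ satisfy the following.*

*(a) $G$ has disjoint $\varepsilon$-communities such that the nodes outside them have $\sum s_v^\circ\le\varepsilon\sigma_0$.*

*(b) $\sum_v|s_v(G)-s_v^\circ|\le\varepsilon\sigma_0$.*

*(c) All families of disjoint sets $U_1,U_2,\dots$, each of volume at most $\sqrt M$, satisfy*
$$\sum_i\mathrm{cut}(U_i)\ \ge\ \sum_i\sum_{v\in U_i}(d_v-s_v^\circ)\ -\ \varepsilon\sigma_0 .$$

*If there are no hubs, then $\mathcal G_\ell(G_0)$ makes up a fraction $\exp(-(1\pm\varepsilon)I(s^\circ))$ of all graphs with the degrees of $G_0$.*

Suppose that $\ell=3$ and that all clustering coefficients of $G_0$ are at most $c$. By (c), every partition into sets of volume at most $\sqrt M$ has volume-weighted average edge conductance at least $1-\sqrt c-\varepsilon$. The next result shows how differently the sets in (a) behave for larger cliques.

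**Background on MAPPR.** For the triangle motif, MAPPR [25] uses the random walk with edge weights $W_{vw}$, in which $v$ has weighted degree $2t_v$. The PageRank vector $p$ of a seed $u$ is the distribution of the endpoint of a walk from $u$ that stops before each step with probability $1-\alpha$. Following [3], the algorithm computes $\tilde p$ with $0\le p(v)-\tilde p(v)\le 2t_v\tau$, where $\tau$ is a tolerance. It then sweeps over the level sets of $\tilde p(v)/t_v$.

**Proposition 4.2.** *Let $S$ be an $\varepsilon$-community of size $k$, with $\varepsilon\le1/24$.*

*(i) $\phi_{K_j}(S)\le j^2\varepsilon$ for every $j\ge3$ with $j^2\varepsilon<1$.*

*(ii) Let $\alpha\in(0,1)$. For every seed in $S$ and every tolerance at most $\tau=\alpha^2(1-\alpha)/(4k^3)$, some sweep set $T$ contains $S$ and satisfies*
$$\mathrm{vol}_{K_3}(T\setminus S)\le \frac{23\,\varepsilon}{\alpha(1-\alpha)^2}\,\mathrm{vol}_{K_3}(S).$$
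*In particular, $\phi_{K_3}(T)=O_\alpha(\varepsilon)$.*

*Proof.* Any $i$ nodes of $S$ have at least $(1-i\varepsilon)k$ common neighbors in $S$. So a node $v\in S$ extends to an ordered $j$-clique inside $S$ in at least $(1-\binom j2\varepsilon)k^{j-1}$ ways. By (1), it has at most $(1+\varepsilon)^{j-1}k^{j-1}$ extensions in total. At most a $j^2\varepsilon$ fraction of its $j$-cliques therefore leave $S$, which gives (i).

The same counts for $j=3$ show that a step from $S$ leaves $S$ with probability at most $5\varepsilon$. Hence $p(V\setminus S)\le5\varepsilon\alpha/(1-\alpha)$. A two-step walk from the seed reaches any given $v\in S$ with probability at least $(1-2\varepsilon)^3/((1+\varepsilon)^4k)$. Therefore $p(v)/(2t_v)\ge2\tau$ on $S$.

The set $T=\{v:t_v>0,\ \tilde p(v)\ge2t_v\tau\}$ thus contains $S$, and $\sum_{v\in T\setminus S}2t_v\le p(V\setminus S)/\tau$. Since $\sum_{v\in S}2t_v\ge(1-3\varepsilon)k^3$, (ii) follows. ∎

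These counts also give $s_v=(1+O(\varepsilon))|S|$ for $v\in S$. Together with (b), this determines the community sizes.

### 4.2 Graphs with many short edges are rare

Throughout this subsection, $\delta\le1/40$ and all degrees are at most $D=M^{1/4-\delta}$. Thus
$$(1/4+\delta)L\le a_v\le L/2\qquad\text{and}\qquad n\ge M/D .$$
We fix a vector $\kappa$ with $0\le\kappa_v\le d_v$ and $\sigma=\sum_v\kappa_v\ge s_*n$. The constant $s_*$ is large in terms of all other constants. Since $M\ge s_*n$, so is $M$.

A family $\mathcal U$ of disjoint sets is *admissible* if each set has volume at most $M^{2/3}$. An edge is *short* for $\mathcal U$ if it lies in a triangle or inside a member of $\mathcal U$.

**Lemma 4.3.** *Fix $\gamma,\xi\in(0,1)$. Let $\mathcal E$ be the event that $G$ is simple and $\sum_v(\kappa_v-s_v(G))_+\le\gamma\sigma$. Let $\mathcal E_\xi$ be the event that, in addition, $G$ has at least $(1+\xi)\sigma/2$ short edges for some admissible family. For large $s_*$,*
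$$\mathbb P(\mathcal E)\le e^{-I(\kappa)}M^{\gamma\sigma},\qquad \mathbb P(\mathcal E_\xi)\le e^{-I(\kappa)}M^{(\gamma-\delta\xi/12)\sigma}.$$

We prove this through three lemmas. The first gives every short edge a small cost.

**Lemma 4.4.** *Let $J$ be a graph and $z\ge0$. The probability that $G$ is simple, contains $J$, and has at least $z$ short edges outside $J$ for some admissible family is at most $\mathrm{wt}(J)\,M^{2n-\delta z/3}$.*

*Proof.* Put $b=\lfloor z/8\rfloor$. If $b<n$, the claim follows from (3), so let $b\ge n$. There are at most $(n+1)^n\le M^n$ families. Fix one, $\mathcal U$.

Suppose that $G$ has $8b$ short edges outside $J$. For each of them that lies in a triangle, choose one such triangle. Mark these $8b$ edges independently with probability $1/2$, and keep a marked edge unless another edge of its chosen triangle is marked. Each edge is kept with probability at least $1/8$. So there is a set $X$ of $b$ edges outside $J$, each of which lies inside a member of $\mathcal U$ or closes a two-edge path that avoids $X$.

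We describe an edge of $X$ by one of its stubs and a rule for finding the partner stub. The rule either names a stub in the same member of $\mathcal U$, or gives three stub numbers that follow the path and then select the partner. Since $M^{2/3}\le D^3$, there are at most $2MD^3$ descriptions. There are thus at most $(2eMD^3/b)^b$ sets of $b$ descriptions.

Fix such a set, and fix the stubs used by $J$ in one of at most $\prod_{vw\in J}d_vd_w$ ways. Expose the pairs of $J$, then the at most $2b$ path edges, and then the pairs of $X$. If the descriptions are correct, each pair of $J\cup X$ is still unexposed at its turn and must hit a stub that is already determined. There are at most $\min\{m,e(J)+3b\}$ exposures. By (2), the probability of success is at most $M^{-e(J)-b}6^{e(J)+3b}$.

Summing over all choices for this $\mathcal U$ gives at most $\mathrm{wt}(J)(1200D^3/b)^b$. As $b\ge M/D$, we have $D^3/b\le M^{-4\delta}$. The bound is therefore at most $\mathrm{wt}(J)M^{-3\delta b}$, and summing over $\mathcal U$ finishes the proof. ∎

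**Strong edges and their price.** Edges that lie in many triangles need a sharp estimate. Fix a small constant $\eta\in(0,1)$. Let $H$ consist of the edges of $G$ that lie in triangles, and let $h_v$ be the degree of $v$ in $H$. We use three definitions.

- A node $u$ is *above* $v$ if $h_u>h_v/\eta$.
- An edge $vw\in H$ is *strong* if $W_{vw}\ge\eta\min\{h_v,h_w\}$. The strong edges form a graph $F$.
- A strong edge $vw$ is *anchored at $v$* if at least $\eta h_v$ common neighbors of $v$ and $w$ are not above $v$. It is *anchored* if it is anchored at one of its ends.

For a graph $J$ whose edges are labeled anchored or unanchored, let $u(J)$ count the unanchored edges. Put
$$\mathrm{price}(J)=\sum_{vw\in J}(a_v+a_w)-u(J)\ln D .$$
The discount reflects the extra freedom of an edge whose triangles pass through much larger nodes. The next lemma shows that the discount never makes $F$ noticeably cheaper than a union of cliques.

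**Lemma 4.5.** *If $0\le y_v\le s_v(G)$ for all $v$, then*
$$\mathrm{price}(F)\ \ge\ I(y)+\delta L\Big(2e(F)-\sum_vy_v\Big)_+-\sqrt\eta\,L\sum_vh_v .$$

*Proof.* If one end of a strong edge is above the other, charge its whole price to the lower end. Otherwise, charge each end $v$ its own term $a_v$, less half of any discount.

Fix $v$. The neighbors $w$ for which $v$ is charged fall into four classes $N_i$, of sizes $x_i$.

| Class | Is $w$ above $v$? | Is $vw$ anchored? | Charge to $v$ is at least |
|---|---|---|---|
| $N_1$ | no | yes | $a_v$ |
| $N_2$ | no | no | $a_v-L/8$ |
| $N_3$ | yes | yes | $a_v+L/4$ |
| $N_4$ | yes | no | $a_v+2\delta L$ |

We count the $2t_v$ ordered pairs of adjacent nodes in the link of $v$. An $H$-neighbor $w$ in none of the classes has $W_{vw}<\eta h_v$, because either $vw$ is not strong or $h_w<\eta h_v$. A node of $N_2\cup N_4$ has fewer than $\eta h_v$ neighbors in $N_1\cup N_2$, because its edge to $v$ is not anchored at $v$. These two cases account for at most $2\eta h_v^2$ pairs.

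Every other pair lies inside $N_1\cup N_3\cup N_4$ or joins $N_2$ to $N_3$. With $g=x_1+x_3+x_4$, we get
$$s_v(G)\le\sqrt{g^2+2x_2x_3}+\sqrt{2\eta}\,h_v .$$
Since $g\ge x_3$, the arithmetic–geometric mean inequality gives
$$\sqrt{g^2+2x_2x_3}-g\ \le\ \sqrt{x_3(x_3+2x_2)}-x_3\ \le\ \tfrac12\big(\tfrac52x_3+\tfrac25(x_3+2x_2)\big)-x_3\ =\ 0.45x_3+0.4x_2 .$$
Put $q=g+0.45x_3+0.4x_2$. It follows that $q+\sqrt{2\eta}\,h_v-y_v\ge(g-y_v)_+$.

The bounds $L/4\le a_v\le L/2$ imply $a_v-L/8\ge0.4a_v+L/40$ and $L/4\ge0.45a_v+L/40$. So the charge to $v$ is at least
$$a_vq+\delta L(x_2+x_3+x_4)\ \ge\ a_vy_v+\delta L\big((g-y_v)_++x_2+x_3+x_4\big)-\sqrt\eta\,Lh_v .$$
Now sum over $v$, and use $2e(F)=\sum_v(x_1+x_2+2x_3+2x_4)=\sum_v(g+x_2+x_3+x_4)$. ∎

Next we show that, apart from the discount, there are few possibilities for $F$. Put $A=12/\delta$.

**Lemma 4.6.** *There is a family $\mathcal J$ of edge-labeled graphs, each with at most $A\sigma$ edges, such that*
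$$\sum_{J\in\mathcal J}D^{-u(J)}\le M^{5\eta A\sigma}$$
*and the following holds. For every simple $G$ with $\sum_vh_v\le A\sigma$, deleting at most $2\eta A\sigma$ edges from $F$ leaves a member of $\mathcal J$.*

*Proof.* Put $r=\lceil6/\eta^3\rceil$. A *code* consists of

- an integer vector $h$ with $0\le h_v\le D$ and $\sum_vh_v\le A\sigma$,
- a graph $R$ with at most $2\eta A\sigma$ edges and degrees at most $h_v$, and
- a list $\Gamma(v)$ of $r$ nodes for each $v$ with $h_v\ge r$.

For each such $v$, let $Y_1(v)$ be the set of $R$-neighbors of nodes in $\Gamma(v)$. Define $Y_0(v)$ in the same way, using only the nodes $u\in\Gamma(v)$ with $h_u\le h_v/\eta$. Then $|Y_0(v)|\le rh_v/\eta$ and $|Y_1(v)|\le rD$.

The code *generates* a graph if the graph can be obtained by joining each such $v$ to a subset of $Y_0(v)$ with anchored edges and to a subset of $Y_1(v)$ with unanchored edges. Let $\mathcal J$ consist of all generated graphs with at most $A\sigma$ edges.

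There are at most $M^{(r+1)n+4\eta A\sigma}$ codes. Each contributes at most
$$\prod_v2^{rh_v/\eta}(1+1/D)^{rD}\le2^{rA\sigma/\eta}e^{rn}$$
to the sum. This gives the stated bound when $s_*$ is large.

Given $G$, we choose a code at random. Let $h$ be the degree vector of $H$. Put each edge of $H$ into $R$ independently with probability $\eta$. Let $\Gamma(v)$ consist of $r$ independent uniform $H$-neighbors of $v$.

Assign each anchored edge to an end at which it is anchored. Assign every other strong edge to an end with the smaller value of $h$. If $vw$ is assigned to $v$, there is a set $Q$ of at least $\eta h_v$ common neighbors, none of which is above $v$ in the anchored case. Say that $vw$ is *missed* if $h_v<r$, or if no $u\in Q\cap\Gamma(v)$ has $uw\in R$.

Suppose that $h_v\ge r$. By Chebyshev's inequality, at least $\eta|Q|/2$ nodes $u\in Q$ have $uw\in R$, except with probability $4/(\eta^2r)$. In that case $\Gamma(v)$ avoids all of them with probability at most $(1-\eta^2/2)^r\le2/(\eta^2r)$. So $vw$ is missed with probability at most $\eta$.

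The expected value of $e(R)$ plus the number of missed edges is therefore at most $2\eta e(H)+rn\le2\eta A\sigma$. An outcome that meets this bound is a code, and it generates $F$ with the missed edges deleted. ∎

*Proof of Lemma 4.3.* Choose $\eta$ with $9\sqrt\eta A\le\gamma/4$. Apply Lemma 4.4 with $J$ empty and $z=6\sigma/\delta$. It shows that simple graphs with $\sum_vh_v>A\sigma$ have total probability at most $M^{2n-2\sigma}\le e^{-I(\kappa)}M^{-\sigma}$. We now restrict to simple graphs with $\sum_vh_v\le A\sigma$.

Each edge has price at most $L$, and $\mathrm{wt}(J)=6^{e(J)}e^{-\mathrm{price}(J)}D^{-u(J)}$. Sum Lemma 4.4 over those $J\in\mathcal J$ with price at least $p_0-2\eta A\sigma L$. This gives
$$\mathbb P\big(\mathrm{price}(F)\ge p_0\text{, and some family has at least }z\text{ short edges outside }F\big)\le e^{-p_0}M^{8\eta A\sigma-\delta z/3}. \tag{4}$$
On $\mathcal E$, Lemma 4.5 with $y_v=\min\{\kappa_v,s_v(G)\}$ gives
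$$\mathrm{price}(F)\ge I(\kappa)-(\gamma/2+\sqrt\eta A)\sigma L+\delta L\,(2e(F)-\sigma)_+ .$$
The first bound follows from (4) with $z=0$.

On $\mathcal E_\xi$ there are two cases. If $2e(F)\ge(1+\xi/2)\sigma$, the lower bound on the price rises by $\delta\xi\sigma L/2$. Otherwise at least $\xi\sigma/4$ short edges lie outside $F$. By (4), each case has probability at most $e^{-I(\kappa)}M^{(3\gamma/4-\delta\xi/12)\sigma}$. Adding the two cases and the excluded event gives the second bound. ∎

### 4.3 From few short edges to communities

We need a matching lower bound, and a way to extract communities.

**Lemma 4.7.** *Let $H$ be a graph with degrees $h_v\le d_v$ and $M-2e(H)>12\Delta^3$. With probability at least*
$$\exp\Big(-\sum_vh_v(a_v+1)\Big)M^{-10\Delta^3},$$
*$G$ is simple, contains $H$, and has no triangles other than those of $H$.*

*Proof.* There are at least $\prod_v(d_v/e)^{h_v}$ ways to choose the stubs of $H$. Each occurs with probability at least $M^{-e(H)}$, and they are mutually exclusive when $G$ is simple. Fix one, and let $N=M-2e(H)$. Call a partial matching of the other $N$ stubs *clean* if it creates no loop, parallel edge, or new triangle.

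At most $Q=2\Delta^3$ stubs belong to nodes within distance two of a given node. While $i>2Q$ stubs are unmatched, match the first of them to a stub at distance at least three. There are at least $i-1-Q\ge(i-1)e^{-2Q/(i-1)}$ choices. This produces at least $(N-1)!!\,M^{-3Q}$ clean partial matchings with $2Q$ stubs left over.

We insert the remaining stubs two at a time. Suppose that they belong to $v$ and $w$, possibly with $v=w$. There are more than $2Q$ edges outside $H$, so one of them, $xy$, has both ends at distance at least three from $v$ and from $w$. Replacing $xy$ by $vx$ and $wy$ keeps the matching clean.

Each of these $Q$ steps can be undone by naming two stubs. So at least an $M^{-5Q}$ fraction of the perfect matchings of the $N$ stubs are clean. ∎

**Lemma 4.8.** *Let $H$ be a subgraph of $G$ with degrees $h_v$, and let*
$$E=\sum_v\big(h_v-s_v(H)\big)+\sum_v\big(s_v(G)-s_v(H)\big).$$
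*For every $\varepsilon\in(0,1)$, $G$ has disjoint $\varepsilon$-communities such that the nodes outside them have $\sum s_v(G)\le36(n+17E)/\varepsilon^2$.*

*Proof.* Let $N[v]$ be the closed neighborhood of $v$ in $H$, and let $n_v=h_v+1$. For adjacent $v,w$, put $\rho(v,w)=|N[v]\setminus N[w]|/n_v$. Then
$$\sum_{w}|N[v]\setminus N[w]|=h_v(h_v-1)-s_v(H)^2\le2h_v\big(h_v-s_v(H)\big),$$
where $w$ ranges over the $H$-neighbors of $v$. So the sum $Z$ of $\rho$ over all ordered adjacent pairs is at most $2E$.

Order the nodes at random, and let the *pivot* of $v$ be the first node of $N[v]$. Call $v$ *loose* if its pivot $u$ has $n_u>2n_v$. Make each loose node a singleton, and group the other nodes by their pivots. Let $P(v)$ be the part containing $v$. Three kinds of ordered pairs contribute to $\sum_v|N[v]\triangle P(v)|$.

- *Adjacent nodes with different pivots.* For a given pair this has probability at most $\rho(v,w)+\rho(w,v)$. The expected contribution is at most $2Z$.
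- *Adjacent nodes of which one is loose.* The expected contribution is at most $2\sum_vh_v\Pr(v\text{ is loose})$. This is at most twice the number of adjacent pairs $(u,v)$ with $n_u>2n_v$. Such pairs have $\rho(u,v)\ge1/2$, so the contribution is at most $4Z$.
- *Nonadjacent nodes $v,w$ in one part.* Their pivot $u$ is a common neighbor with $n_u\le2n_v$. A given such $u$ is the pivot with probability at most $2/n_u$, so the expected contribution is at most $2Z$.

Fix a partition with $\sum_v|N[v]\triangle P(v)|\le16E$. Put
$$\mathrm{err}_v=1+|N[v]\triangle P(v)|+s_v(G)-s_v(H),$$
so that $\sum_v\mathrm{err}_v\le n+17E$. The node $v$ is adjacent to all but at most $\mathrm{err}_v$ nodes of $P(v)$, and $s_v(G)\le|P(v)|+\mathrm{err}_v$.

Let $\theta=\varepsilon/3$. Call $v$ *bad* if $\mathrm{err}_v>\theta|P(v)|$. Call a part *bad* if more than a $\theta$ fraction of its nodes are bad. Deleting the bad nodes from any other part leaves an $\varepsilon$-community.

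A bad node has $s_v(G)\le2\,\mathrm{err}_v/\theta$. The other nodes of a bad part $P$ have total width at most $2|P|^2\le2\sum_{v\in P}\mathrm{err}_v/\theta^2$. The uncovered width is thus at most $4(n+17E)/\theta^2$. ∎

*Proof of Theorem 4.1.* Decreasing $\delta$ preserves lightness, so assume that $\delta\le1/20$. Put $\delta'=\delta/2$, $\xi=\varepsilon^3/2000$, and $\gamma=\delta'\xi/48$. Let $s_*$ be large.

*Removing the hubs.* Divide $\mathcal G_\ell(G_0)$ into classes according to the set of edges that meet a hub. It suffices to treat one class. Let $j_v$ count these edges at $v$, so that $\sum_vj_v\le2n^2/M$. Let $G'$ be $G$ without these edges.

The map $G\mapsto G'$ is a bijection from the graphs with degrees $d_v$ and these hub edges to all graphs with degrees $d'_v=d_v-j_v$. Every lost triangle at $v$ uses a deleted edge at $v$, so $s_v(G)^2-s_v(G')^2\le2j_vd_v$. By the Cauchy–Schwarz inequality,
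$$\sum_v\big(s_v(G)-s_v(G')\big)\le\sum_v\sqrt{2j_vd_v}\le2n. \tag{5}$$

From now on, $\mathbb P$, $I$, and $\Delta$ refer to the degrees $d'$, whose sum is $M'\ge M/2$. We have $\Delta\le(M')^{1/4-\delta'}$ and $\sqrt M\le(M')^{2/3}$. At least $M'/\Delta\ge\Delta^3(M')^{4\delta'}$ nodes have $d'_v>0$. In particular, $\Delta^3$ is much smaller than $n$.

*The class is large.* Let $k_v=\max\{0,\min\{\lfloor s^\circ_v\rfloor,d'_v-1\}\}$. Then $0\le s_v^\circ-k_v\le1+j_v$. For each $k$, divide the nodes with $k_v=k$ into cliques of size $k+1$, leaving at most $k$ nodes isolated. Let $\kappa$ be the degree vector of the resulting graph $H_0$, and let $\sigma=\sum_v\kappa_v$. Then $\kappa\le s^\circ$ and
$$\sigma_0-\sigma\le n+2n^2/M+\Delta^3\le2n. \tag{6}$$

Suppose that $G'$ contains $H_0$ and has no other triangles. By (1),
$$\kappa_v-(\ell-2)\le s^\ell_v(G)\le\kappa_v+s_v(G)-s_v(G').$$
Together with (5) and (6), this places $G$ in $\mathcal G_\ell(G_0)$. Every node with $d'_v>0$ has a stub that $H_0$ does not use, so Lemma 4.7 applies. The class therefore has probability at least
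$$e^{-I(\kappa)-\sigma}(M')^{-10\Delta^3}\ \ge\ e^{-I(\kappa)}(M')^{-\gamma\sigma}. \tag{7}$$

*Most of the class has few short edges.* By (1) and (5), every $G$ in the class satisfies
$$\sum_v(\kappa_v-s_v(G'))_+\le(\ell+4)n\le\gamma\sigma. \tag{8}$$
Apply Lemma 4.3 with $\delta'$ and compare with (7). For all but an $(M')^{-\delta'\xi\sigma/24}$ fraction of the class, $G'$ has fewer than $(1+\xi)\sigma/2$ short edges for every admissible family. The exceptional fraction is at most $M^{-\beta\sigma_0}$ with $\beta=\delta'\xi/96$.

*The structure of these graphs.* Take such a graph and any admissible family. Let $g_v$ count the short edges of $G'$ at $v$, and let $h_v$ count those that lie in triangles of $G'$. Then $g_v\ge h_v\ge s_v(G')$. Since $\sum_vg_v\le(1+\xi)\sigma$, (8) gives
$$\sum_v\big(g_v-s_v(G')\big)\le2\xi\sigma\qquad\text{and}\qquad\sum_v|s_v(G')-\kappa_v|\le3\xi\sigma. \tag{9}$$

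By (5), (6), and (9), we have $\sum_v|s_v(G)-s_v^\circ|\le4\xi\sigma_0$. This proves (b).

For (a), apply Lemma 4.8 to the edges that lie in triangles of $G'$. Here $E\le2\xi\sigma+2n$. The uncovered nodes therefore have
$$\sum s_v^\circ\le36(35n+34\xi\sigma)/\varepsilon^2+4\xi\sigma_0\le\varepsilon\sigma_0 .$$

For (c), use the family $\{U_i\}$. A node $v\in U_i$ has at least $d_v-j_v-g_v$ edges that leave $U_i$. Summing with (6) and (9) gives the claim.

Finally, suppose that there are no hubs. By (7), (8), and Lemma 4.3, $\mathbb P(\mathcal G_\ell(G_0))=e^{-I(\kappa)}M^{\pm\gamma\sigma}$. Lemma 4.7 with $H$ empty shows that $G$ is simple with probability at least $M^{-10\Delta^3}$. The last claim follows, since $|I(s^\circ)-I(\kappa)|\le nL$ and $I(s^\circ)\ge\sigma_0L/4$. ∎

## 5 EXACT COUNTS AND THE LIMIT OF THE THEORY

We now examine the three conditions of Theorem 4.1: the tolerance in the null model, the large average width, and the exponent $1/4$. In this section $\ell=3$.

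### 5.1 Exact triangle counts

The tolerance can be removed when nodes have some spare degree and no width is rare. The Hamming graph and the ring lattice above meet these conditions when they are large enough.

**Theorem 5.1.** *Fix $\delta>0$ and $\varepsilon\in(0,1)$, and let $s_*$ be large. Suppose that $G_0$ has $\Delta\le M^{1/4-\delta}$ and $\sigma_0\ge s_*n$. Suppose also that*

- *$d_v>s_v^\circ+124\sqrt{s_v^\circ}$ whenever $s_v^\circ>0$, and*
- *every positive value of $\lfloor s_v^\circ\rfloor$ that occurs is taken by at least $5\Delta^3$ nodes.*

*Then (a)–(c) hold for all but an $M^{-\beta\sigma_0}$ fraction of the graphs in which every node has exactly the same degree and triangle count as in $G_0$. Here $\beta>0$ depends only on $\delta$ and $\varepsilon$.*

*Proof.* We construct a graph $H$ with the prescribed counts $t_v$ and with degrees $h_v\le s^\circ_v+124\sqrt{s^\circ_v}$. Since $\sum_v\sqrt{s_v^\circ}\le\sigma_0/\sqrt{s_*}$, Lemma 4.7 then gives (7) with $\kappa=s^\circ$. The rest of the proof of Theorem 4.1 is unchanged.

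*Main cliques.* For each $k\ge1$, divide the nodes with $\lfloor s^\circ_v\rfloor=k$ into cliques of sizes $k$ and $k+1$. This is possible because there are either no such nodes or at least $k^2$ of them. Each of these nodes still needs $r_v$ triangles, where $k/2\le r_v<5k/2$.

*Tokens.* Let $b$ be the largest integer with $1+4+\dots+4^b\le\lceil k/2\rceil$. Then $4^b\le k$ and $r_v<27\cdot4^b$. So we can write $r_v=\sum_{i=0}^bc_i4^i$ with $1\le c_i\le27$. Give $v$ a total of $c_i$ *tokens* of level $i$.

Work down from the highest level to level 1, making the number of level-$i$ tokens divisible by $3\cdot2^i$. To do so, choose fewer than $3\cdot2^i$ distinct holders, and exchange one token of each for four tokens of level $i-1$. Afterwards each node holds at most 31 tokens per level, and each level has more than $4\Delta^3$ holders. The number of level-0 tokens is divisible by 3, because $\sum_vt_v$ and all other contributions to it are.

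*Blocks.* Divide the level-$i$ tokens into blocks of size $3\cdot2^i$. On each block we will place a balanced complete tripartite graph, which gives each token $4^i$ triangles and $2^{i+1}$ edges. The resulting degrees are at most $k+124\sqrt k$.

Regard the main cliques as blocks too, and form the bipartite incidence multigraph of nodes and blocks. If it has no cycle of length at most 6, then the union $H$ is simple and each of its triangles lies in one block. The triangle counts are then exact.

Suppose that a shortest cycle has length $g\le6$. The main cliques are disjoint, so the cycle uses a token, say of node $v$ in block $Q$. Each node shares blocks with at most $1.5\Delta$ others, and $\Delta>124$. So at most $4\Delta^3$ nodes lie within distance 6 of $v$. Choose a token of the same level, of a node $w$ at greater distance, in a block $Q'$. Swap the two tokens.

A new cycle of length at most 6 must use both new incidences, and it must join $v$ to $Q$ and $w$ to $Q'$ by old paths. In every other case $v$ and $w$ would have been within distance 6. Each of the two paths closed a cycle before the swap, so the new cycle has length at least $2g$. The swap therefore destroys a cycle of length $g$ and creates none of length at most $g$. Repeating this removes all cycles of length at most 6. ∎

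### 5.2 Small triangle counts

For bounded degrees, the widths need not be large, provided that cliques can realize the counts exactly.

**Theorem 5.2.** *Fix $\Delta$. Let $1\le d_v\le\Delta$, with even sum, and let $t_v=\binom{k_v}2$ with $k_v\in\{0,2,3,\dots,d_v\}$. Suppose that for each $k\ge2$ the number of nodes with $k_v=k$ is divisible by $k+1$, and that $\sum_v(d_v-k_v)>12\Delta^3$. Then all but an $e^{-n}$ fraction of the graphs with exactly these degrees and triangle counts have the following property. All but $O_\Delta(n/\log n)$ of the nodes $v$ with $k_v\ge2$ lie in a $(k_v+1)$-clique of triangle conductance zero.*

*Proof.* Put $\Phi(G)=\sum_{vw\in G}W_{vw}/(W_{vw}+2)$ and $\Phi_0=\sum_vt_v/(k_v+1)$.

*Upper bound.* We follow [16]. In a random order of the nodes, let $Y$ count the edges that have a common neighbor before both ends. The mean of $Y$ is $\Phi(G)$, so $M^{\Phi(G)}$ is at most the mean of $M^Y$.

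For a fixed order, expose the stubs node by node. An edge counted by $Y$ must hit one of at most $2\Delta^3$ stubs within distance two in the exposed graph. By (2),
$$\mathbb E\big[M^{\Phi(G)}\mathbf 1_{G\text{ simple}}\big]\le\prod_{i\le m}\Big(1+\frac{2\Delta^3M}{M-2i+1}\Big)\le(18\Delta^3)^m=e^{O(n)}. \tag{10}$$

*Lower bound.* There are $M^{\sum_vk_v/(k_v+1)}e^{-O(n)}$ ways to place every node $v$ in a clique of size $k_v+1$. The events that Lemma 4.7 provides for them are disjoint, and each has probability at least $M^{-\sum_vk_v/2}e^{-O(n)}$. So the prescribed counts have probability at least $M^{-\Phi_0}e^{-O(n)}$.

*Cliques minimize $\Phi$.* Consider the link of a node with $t=\binom k2$ triangles, where $k\ge2$. Give a link edge whose ends have link degrees $a$ and $b$ the value $\frac1{a+2}+\frac1{b+2}$. The values in all links sum to $2\Phi(G)$. We claim that the values in this link sum to at least $2t/(k+1)$, with equality only if its edges form a $k$-clique.

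If $k\le3$, then $a+b\le t+1=2(k-1)$. So each value is at least $2/(k+1)$, with equality only for $a=b=k-1$.

If $k\ge4$, we use the inequality
$$\frac1{a+2}+\frac1{b+2}\ \ge\ \frac{2(2k-\sqrt{ab})}{(k+1)^2}.$$
For $ab=1$ or $ab\ge4$, the left side is at least $2/(\sqrt{ab}+2)$, and the right side is the tangent to this convex function of $\sqrt{ab}$ at $k-1$. For $ab\in\{2,3\}$, the left side is at least $8/15$ and the right side is at most $2(8-\sqrt2)/25<8/15$.

Let $\lambda$ be the spectral radius of the link. The Rayleigh quotient of the vector of square roots of link degrees gives $\sum\sqrt{ab}\le\lambda t$. Stanley [22] proved that a graph with $\binom k2$ edges has $\lambda\le k-1$, with equality only for a $k$-clique together with isolated nodes. The claim follows.

Call a node *defective* if the edges of its link do not form a clique. There are finitely many possible links. So if $G$ has $z$ defective nodes, then $\Phi(G)\ge\Phi_0+c_\Delta z$ for some $c_\Delta>0$. By (10), Markov's inequality, and the lower bound, $z=O_\Delta(n/\log n)$ for all but an $e^{-n}$ fraction of the graphs.

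If neither $v$ nor any of its neighbors is defective, then $v$ and the clique in its link form a set that cuts no triangle. ∎

### 5.3 The exponent 1/4 is optimal

Above $M^{1/4}$, graphs with a core–periphery structure can outnumber those built from near-cliques.

**Theorem 5.3.** *Let $1/4<\nu<1/2$ and $0<\varepsilon<(\nu-1/4)/2$. There are graphs $G_0$ with $\Delta=\Theta(M^\nu)$ and $\sigma_0/n\to\infty$ for which the fraction of $\mathcal G_3(G_0)$ that satisfies (a) tends to 0. The same is true with exact triangle counts.*

*Proof.* Let $b\to\infty$, and put $k=b2^b$, $c=\lceil k^{1/\nu-2}\rceil$, and $T=ck^2$. Take $c$ disjoint $k$-cliques, called *cores*. Give each core $k$ batches of $k/b$ *peripheral* nodes. For each batch, divide the core into sets of size $b$, and join each node of the batch to a different one of these sets.

All graphs built in this way have the same degrees and triangle counts. Let $G_0$ be one of them. A core node has degree $2k-1$ and width $(1+o(1))k$. A peripheral node has degree $b$ and width $(1+o(1))b$. Thus $M\sim3T$, $\sigma_0\sim2T$, and $n=o(T)$. Also, $a_v\sim(1/2-\nu)L$ on the cores and $a_v\sim L/2$ on the periphery, so $I(s^\circ)\sim(1-\nu)TL$.

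The construction gives $\big(k!/(b!)^{k/b}\big)^{ck}=M^{(\nu+o(1))T}$ graphs. Each has probability at least
$$\exp\Big(-\sum_vd_v(a_v+1)\Big)=M^{-(3/2-2\nu+o(1))T}.$$
Both null models therefore have probability at least $M^{-(3/2-3\nu+o(1))T}$.

Now suppose that $G\in\mathcal G_3(G_0)$ satisfies (a), and let $J$ consist of the edges inside its communities. Their sizes satisfy $\sum|S|^2\le2M$, so there are at most $(n+1)^n2^{2M}=M^{o(T)}$ possibilities for $J$. A covered node has degree at least $(1-2\varepsilon)s_v(G)$ in $J$. For large $b$, it follows that
$$\sum_{vw\in J}(a_v+a_w)\ge(1-2\varepsilon)\big(I(s^\circ)-(\varepsilon\sigma_0+5n)L/2\big)\ge I(s^\circ)-2\varepsilon\sigma_0L .$$

By (3), these graphs have total probability at most $M^{-(1-\nu-4\varepsilon+o(1))T}$. Their fraction is therefore at most $M^{-(2\nu-1/2-4\varepsilon+o(1))T}$, which tends to 0. ∎

## 6 DISCUSSION

For graphs with light hubs and large average width, degrees and local clique counts typically produce clusters of very small motif conductance. This supports motif conductance as an objective. It also means that, in this regime, a small triangle conductance is not by itself evidence of structure beyond the clustering coefficients. Higher-order clustering coefficients [24] offer a sharper test. The counts in Proposition 4.2 give $C_j(v)=(1+O_j(\varepsilon))\sqrt{C_2(v)}$ for each fixed $j\ge3$ inside a community, so a network that falls well short of this value is atypical.

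The results have limits. They are asymptotic, and the constant $s_*$ is very large. Coverage is weighted by width, so a few nodes with very many triangles may remain uncovered. Part (c) concerns the edge conductance objective, and it does not say that edge-based algorithms cannot locate the communities. Theorem 5.3 rules out near-clique communities above the exponent $1/4$, but it does not rule out other clusters of small triangle conductance. Whether those typically exist remains open, as does the typical structure when the counts of two clique sizes are prescribed together.
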